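# Identification over Permutation Channels with Symbol-wise Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification over the $q$-ary uniform permutation channel when feedback is available inside a block. Ordinary symbol-wise feedback is ill-defined here, because an early output may be a copy of an input that has not yet been sent. We make it causal by reporting such outputs as blanks. A single block of length $n$ then supports doubly exponentially many messages. Fix $q$, an integer $1\le r\le q-1$, a number $r<B<r+1$, and a Type-I error bound $\lambda_1<1$. We show that the least Type-II error for $2^{B^n}$ messages is $\Theta\big(n^{-(q-r)}(\ln n)^{-(r-1)}\big)$. For $q=2$, when the encoder sees the whole partially received word, this error is asymptotic to $4(1-\sqrt{\lambda_1})^2/\big(n(1-2h_2^{-1}(\log B))\big)$. The order result extends to any fixed number $l$ of blocks. For the block-wise feedback of Sarkar and Dey, we show that the capacity with $l$ blocks is $1-1/l$, with a strong converse. We also find its asymptotic Type-II error at all but finitely many positive rates below capacity.

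## I. Introduction

In reliable communication the receiver must recover the message. A uniform permutation channel reorders a $q$-ary word of length $n$ at random, so only the composition of the word survives. It can therefore carry only about $N=\binom{n+q-1}{q-1}$ messages reliably.

In identification [2], [3], the receiver only decides whether one message of its choice was sent. Sarkar and Dey [1] showed that $2^{\epsilon_nn^{q-1}}$ messages can be identified over this channel when $\epsilon_n\to0$, and proved a strong converse when $\epsilon_n\to\infty$. They also studied $l$ blocks with feedback after each block. With the rate defined as $\frac1{nl}\log_q\log M$, they proved achievability below $1-2/l$ and a converse at $1$.

They set aside symbol-wise feedback as paradoxical: the output $y_1$ may be a copy of $x_n$, which the encoder has not yet chosen. We ask what happens when just this defect is removed. Each symbol lands in a random empty cell of the receiver's buffer, and the feedback shows an unfilled cell as a blank. The decoder sees only the completed buffer. How many messages can then be identified, and how reliably?

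The usual feedback scheme [4] first generates common randomness and then sends a hash of it. Inside one block, the symbols carrying the hash are mixed into the word being hashed, and the decoder cannot tell which they are. Our remedy is optional stopping. In the binary case, the encoder sends ones until their positions form a word of the decoding set, and then fills the buffer with zeros.

We determine the order of the optimal Type-II error for $2^{B^n}$ messages, for every non-integer $B\in(1,q)$. It is a staircase in $B$. For example, with $q=4$, one block, and a fixed Type-I error bound below $1$:

| Message size $2^{B^n}$ | $1<B<2$ | $2<B<3$ | $3<B<4$ |
|---|---|---|---|
| Order of the least Type-II error | $n^{-3}$ | $n^{-2}(\ln n)^{-1}$ | $n^{-1}(\ln n)^{-2}$ |

The order is the same whether the encoder at time $t$ sees the first $t-1$ cells or all cells. In the latter case we find the exact constant for one binary block. We also extend the staircase to a fixed number of blocks, and close the rate gap in the block-wise model of [1].

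For discrete memoryless channels, the identification-feedback capacities were found in [4], and second-order rates were studied in [5]. These results let the number of uses of a fixed channel grow, so they do not apply here. Noisy permutation channels without feedback were studied in [6], [7] for transmission and in [8] for identification. We know of no earlier treatment of identification with feedback inside a permuted block.

Several ingredients have precedents. The hashing across blocks is that of [1], [4]. Lemma 1 is a variant of Eldan's covariance decomposition [9], which has roots in the pinning lemma of [10]. Waiting for a random test to succeed resembles rejection sampling in steganography [11]. Lemma 2 is an elementary calculation of the kind used in card guessing [12]. The binary converse uses Lubell's random chains [13] and a Poisson approximation in the spirit of [14].

Sec. II defines the model and Sec. III states the results. Secs. IV and V develop the tools for the converses. Theorems 1, 2 and 3 are proved in Secs. VI, VII and VIII, and Sec. IX concludes.

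## II. Problem Statement

The integers $q\ge2$ and $l\ge1$ are fixed, and $n\to\infty$. We write $[q]=\{1,\dots,q\}$, $\log=\log_2$, and $d_H$ for Hamming distance. The binary entropy is $h_2$, and its inverse takes values in $[0,1/2]$.

The *composition* of a word is its vector of letter counts, and its *type class* is the set of its rearrangements. We write $|\theta|$ for the sum of the entries of a composition $\theta$. A largest type class in $[q]^n$ is denoted by $\mathcal T^*$, so $|\mathcal T^*|\ge q^n/N$.

### A. The channel and the feedback

For each block, the channel draws an independent uniform permutation $\sigma$ of $[n]$ and writes the input $x_t$ into cell $\sigma(t)$. Let $\mathbf Z_t\in([q]\cup\{*\})^n$ be the buffer after $t$ symbols, where $*$ is a blank. The output block is $\mathbf Z_n$. Without feedback this is exactly the channel of [1].

When choosing $x_t$, the encoder knows the message, its private randomness, and all its past inputs and observations. We consider three kinds of observations.

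* **Block-wise feedback:** the completed output blocks, as in [1].
* **Prefix feedback:** the completed blocks and cells $1,\dots,t-1$ of $\mathbf Z_{t-1}$.
* **Full feedback:** the completed blocks and all of $\mathbf Z_{t-1}$.

The last two are our models of symbol-wise feedback. Each model in the list can simulate those before it.

### B. Identification-feedback codes

An identification-feedback (IDF) code gives each message $i\in[M]$ an encoder and a decoding set $\mathcal D_i\subseteq\mathcal Y:=([q]^n)^l$. Encoders may be stochastic. Decoders are deterministic, which is the default in [1]. Let $P_i$ be the distribution of the output $\mathbf Y=(\mathbf Y^{(1)},\dots,\mathbf Y^{(l)})$ under message $i$. The code is an $(n,l,M,\lambda_1,\lambda_2)$ IDF code if

$$P_i(\mathcal D_i)\ge1-\lambda_1,\qquad P_i(\mathcal D_{i'})\le\lambda_2\quad\text{for all }i\ne i'.$$

We take $M_n=\lceil2^{B^n}\rceil$ with $B>1$ fixed. The limiting rate in the sense of [1] is $\frac1l\log_qB$. For a given feedback model, $\lambda_2^*(n)$ is the infimum of $\lambda_2$ over $(n,l,M_n,\lambda_1,\lambda_2)$ IDF codes.

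## III. Main Results

**Theorem 1 (Symbol-wise feedback).** Let $0\le j\le l-1$ and $1\le r\le q-1$ be integers, and let

$$q^jr<B<q^j(r+1).$$

Put $m=l-1-j$ and

$$\Lambda_n=\frac1{N^m\,n^{q-r}(\ln n)^{r-1}}.$$

There are constants $c,C>0$, depending only on $q,l,B$, with the following properties.

(i) *Achievability:* For all large $n$, there is an $(n,l,M_n,0,C\Lambda_n)$ IDF code with deterministic encoders and prefix feedback.

(ii) *Converse:* Fix $\lambda_1\in[0,1)$. For all large $n$, every $(n,l,M_n,\lambda_1,\lambda_2)$ IDF code with full feedback has $\lambda_2\ge c(1-\lambda_1)^2\Lambda_n$.

We outline the proof for $l=1$. The encoder makes $q-r$ successive stopping decisions, each worth a factor of order $n$. At the first, its targets are Hamming balls, which it can see coming about $\ln n$ steps ahead. It uses this warning to set $r-1$ further letter counts, each within a range of order $\ln n$.

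For the converse, consider a suffix in which $q-r+1$ letters each occur a large multiple of $\ln n$ times. Placing this suffix at random suppresses all but roughly $r^n$ dimensions of any decoding set. This is too few to distinguish $2^{B^n}$ messages. Only $O(1/\Lambda_n)$ suffix compositions need to be considered.

**Remark 1.** Decoding sets are distinct when $\lambda_1+\lambda_2<1$, so $M\le2^{q^{nl}}$ [1]. Taking $j=l-1$ and $r=q-1$ shows that the capacity with symbol-wise feedback is $1$ for every fixed $l$, including $l=1$. In contrast, the number of reliably transmittable messages remains $(1+o(1))N^l$; see Remark 2.

For one binary block we can match the constants.

**Theorem 2 (One binary block).** Let $q=2$, $l=1$, $1<B<2$ and $0\le\lambda_1<1$. With full feedback,

$$\lim_{n\to\infty}n\,\lambda_2^*(n)=\frac{4\,(1-\sqrt{\lambda_1})^2}{1-2h_2^{-1}(\log B)}.$$

Deterministic encoders attain the limit.

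Our last result concerns the model of [1].

**Theorem 3 (Block-wise feedback).**

(i) *Exact error:* Let $0\le j\le l-2$ be an integer, $q^j<B<q^{j+1}$, and $0\le\lambda_1<1$. Then
$$\lim_{n\to\infty}N^{\,l-1-j}\lambda_2^*(n)=(1-\lambda_1)^2.$$
Deterministic encoders attain the limit.

(ii) *Strong converse:* If $B>q^{l-1}$, then every sequence of $(n,l,M_n,\lambda_{1,n},\lambda_{2,n})$ IDF codes satisfies $\liminf_n(\lambda_{1,n}+\lambda_{2,n})\ge1$.

Thus the block-wise capacity with $l$ blocks is $1-1/l$. The achievability here is a small modification of the scheme in [1]. The new content is mainly in the converses.

## IV. Modification of the Message Distribution

We choose a distribution on the messages under which every fixed linear statistic of the decoding set is nearly constant.

A *class* is a product $\mathcal T=\mathcal T_1\times\dots\times\mathcal T_l$ of type classes. There are $N^l$ classes. Let $\nu$ be the measure on $\mathcal Y$ that restricts to the uniform probability measure on each class. Put $\langle f,g\rangle=\sum_{\mathbf y}\nu(\mathbf y)f(\mathbf y)g(\mathbf y)$, and let $D_i$ be the indicator of $\mathcal D_i$.

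**Definition 1.** A random function $g:\mathcal Y\to[-1,1]$ is *$L$-diffuse* if $\mathbb E\langle g,\phi\rangle^2\le\langle\phi,\phi\rangle/L$ for every fixed $\phi$.

If $g$ is $L$-diffuse and $w$ is a fixed function with $|w|\le1$, then $wg$ is $L$-diffuse, because $\langle wg,\phi\rangle=\langle g,w\phi\rangle$.

**Lemma 1.** For every $L>0$, there is a distribution $\pi$ on $[M]$ with $\max_i\pi_i\le e^{LN^l}/M$ such that $D_J-\bar D$ is $L$-diffuse. Here $J\sim\pi$ and $\bar D=\mathbb ED_J$.

*Proof.* Let $\pi$ maximize
$$-\sum_i\pi_i\ln\pi_i+\frac L2\Big\|\sum_i\pi_iD_i\Big\|^2.$$
Entropy has infinite slope at the boundary, so $\pi$ has full support. Stationarity gives $\pi_i\propto\exp(L\langle\bar D,D_i\rangle)$. The exponent lies in $[0,LN^l]$, which proves the bound on $\pi_i$.

Put $\xi_i=\langle D_i-\bar D,\phi\rangle$. The second derivative along $\pi_i(1+s\xi_i)$ at $s=0$ is nonpositive, so $L\|\mathbb E[\xi_JD_J]\|^2\le\mathbb E\xi_J^2$. Hence
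$$(\mathbb E\xi_J^2)^2=\langle\mathbb E[\xi_JD_J],\phi\rangle^2\le\|\phi\|^2\,\mathbb E\xi_J^2/L.\qquad\blacksquare$$

In every converse we apply the lemma with $L=B_1^n$ for some fixed $1<B_1<B$, and transmit the message $J$. For large $n$ we have $\max_i\pi_i\le2^{-n}$, and therefore

$$\mathbb ED_J(\mathbf Y)\ge1-\lambda_1,\qquad \mathbb E\bar D(\mathbf Y)=\sum_{i,i'}\pi_i\pi_{i'}P_i(\mathcal D_{i'})\le\lambda_2+2^{-n}.\tag{1}$$

We also need the following consequence of Definition 1. Let $U$ be a linear map of norm at most $1$ from $L^2(\mathcal T)$ to a Euclidean space. Suppose at most $d$ of its singular values exceed $\eta$. The restriction of an $L$-diffuse $g$ to $\mathcal T$ has norm at most $1$. Expanding it in right singular vectors gives

$$\mathbb E\|Ug\|^2\le d/L+\eta^2.\tag{2}$$

## V. Random Fillings of the Buffer

A *$\theta$-filling* of a buffer replaces $\theta_a$ of its blanks by the letter $a$, for each $a\in[q]$. Feedback cannot make a filling more likely than it is under the uniform distribution on $\theta$-fillings.

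**Lemma 2.** Consider any encoder with full feedback, and condition on a history after which the buffer $\mathbf z$ has $b$ blanks. The probability of reaching a specified $\theta$-filling of $\mathbf z$ in the next $|\theta|$ steps is at most
$$\frac{(b-|\theta|)!\prod_a\theta_a!}{b!},$$
which is the reciprocal of the number of $\theta$-fillings.

*Proof.* We use induction on $|\theta|$, the case $|\theta|=0$ being trivial. If the next symbol is $a$, it must land in one of $\theta_a$ specified cells. This has probability $\theta_a/b$. If $\theta_a>0$, the induction hypothesis bounds the remaining probability by $b/\theta_a$ times the displayed expression. $\blacksquare$

**Remark 2.** Applying the lemma block by block gives $P_i\le\nu$. Disjoint decoding sets therefore satisfy $\sum_iP_i(\mathcal D_i)\le N^l$.

Now let $T$ be a composition with $|T|=n$, and let $\theta\le T$ entrywise. For a function $f$ on the type class of $T$ and a buffer $\mathbf z$ with letter counts $T-\theta$, let $V_{T,\theta}f(\mathbf z)$ be the average of $f$ over the $\theta$-fillings of $\mathbf z$. We give both spaces their uniform probability measures. Then $V_{T,\theta}$ is a conditional expectation and has norm $1$.

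**Lemma 3.** Let $1\le r\le q-1$ and $0<\epsilon\le1/2$. Suppose that at least $q-r+1$ entries of $\theta$ are at least $k\ge1$. Then at most $(r\,2^{h_2(\epsilon)}q^\epsilon)^n$ singular values of $V_{T,\theta}$ exceed $(n+1)^{2q}e^{-\epsilon k/2}$.

*Proof.* Let a random pair $(Y,Z)$ equal $(a,a)$ with probability $(T_a-\theta_a)/n$, and $(a,*)$ with probability $\theta_a/n$. Define $vf=\mathbb E[f(Y)\mid Z]$. Then
$$\|f\|^2-\|vf\|^2=\frac1n\min_{s\in\mathbb R}\sum_a\theta_a(f(a)-s)^2.$$

Choose $q-r+1$ letters with $\theta_a\ge k$. The functions supported on these letters and satisfying $\sum_af(a)=0$ form a subspace of dimension $q-r$. On this subspace the right side is at least $\frac kn\sum_af(a)^2\ge\frac kn\|f\|^2$. By the min–max principle, at most $r$ eigenvalues of $v^*v$ exceed $1-k/n$. All its eigenvalues lie in $[0,1]$.

The squared singular values of $v^{\otimes n}$ are products of $n$ such eigenvalues. A product exceeding $e^{-\epsilon k}$ has fewer than $\epsilon n$ factors outside the top $r$. The number of these products is at most
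$$\sum_{d<\epsilon n}\binom ndq^dr^{n-d}\le(r\,2^{h_2(\epsilon)}q^\epsilon)^n.$$

Finally, take $n$ independent copies of $(Y,Z)$. Consider the event that their two words have letter counts $T$ and $T-\theta$. This is the event that the joint type equals the underlying distribution, so its probability $p$ is at least $(n+1)^{-2q}$ [15, Ch. 11]. Given this event, the second word is uniform and the first is a uniform $\theta$-filling of it. Hence
$$V_{T,\theta}=p^{-1}\,\iota_2^*\,v^{\otimes n}\,\iota_1,$$
where $\iota_1,\iota_2$ extend functions by zero to the two product spaces. Both extensions are contractions, which proves the lemma. $\blacksquare$

We now allow several blocks. Fix $j$, and let
$$S_t=(\mathbf Y^{(1)},\dots,\mathbf Y^{(j)},\mathbf Z_t)$$
be the *state* after $t$ symbols of block $j+1$.

Let $\mathcal T$ be a class whose $(j+1)$-th composition is $T\ge\theta$. Let $\mathcal S_{\mathcal T,\theta}$ be the set of states whose first $j$ blocks lie in $\mathcal T_1,\dots,\mathcal T_j$ and whose buffer has letter counts $T-\theta$. We give it the uniform probability measure.

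For $s\in\mathcal S_{\mathcal T,\theta}$, let $U_{\mathcal T,\theta}f(s)$ be the average of $f$ over all completions of $s$ that lie in $\mathcal T$. Set it to zero at other states. By Lemma 2, each state in $\mathcal S_{\mathcal T,\theta}$ has probability at most $1/|\mathcal S_{\mathcal T,\theta}|$ under every message. Thus, even when $g$ depends on $J$,

$$\mathbb E\big|U_{\mathcal T,\theta}\,g(S_{n-|\theta|})\big|\le\mathbb E\|U_{\mathcal T,\theta}\,g\|.\tag{3}$$

**Proposition 1.** Fix $1\le r\le q-1$, $B_1>q^jr$ and $A>0$. There is a constant $\kappa$ such that the following holds for all large $n$, with $k=\lceil\kappa\ln n\rceil$. If $\theta=T$, or if at least $q-r+1$ entries of $\theta$ are at least $k$, then every $B_1^n$-diffuse $g$ satisfies
$$\mathbb E\|U_{\mathcal T,\theta}\,g\|\le n^{-A}.$$

*Proof.* The operator is a tensor product of three maps: an identity of dimension at most $q^{jn}$, the map $V_{T,\theta}$, and a rank-one average over the later blocks. If $\theta=T$, then $V_{T,\theta}$ has rank one. Otherwise Lemma 3 applies. In both cases (2) gives
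$$\mathbb E\|U_{\mathcal T,\theta}\,g\|^2\le\big(q^jr\,2^{h_2(\epsilon)}q^\epsilon/B_1\big)^n+(n+1)^{4q}e^{-\epsilon k}.$$
Choose $\epsilon$ so that the first term decays exponentially, and take $\kappa=(4q+2A+1)/\epsilon$. $\blacksquare$

## VI. Proof of Theorem 1

### A. Proof of Theorem 1(i) (achievability)

We use the following Chernoff bound. Let $X$ be a nonnegative constant plus a sum of independent variables in $[0,\zeta]$. For $0<\delta\le1$ and $\Delta>0$,

$$\mathbb P\big(X\ge(1+\delta)\mathbb EX+\Delta\big)\le e^{-\delta\Delta/\zeta}.\tag{4}$$

This follows from $\mathbb Ee^{\delta X/\zeta}\le\exp((e^\delta-1)\mathbb EX/\zeta)$ and $e^\delta-1\le\delta(1+\delta)$.

**Parameters.** Fix a small $\epsilon\in(0,1/8)$. In this subsection put
$$n_0=\lceil(1-\epsilon)n\rceil,\qquad\rho=\lceil\epsilon n\rceil,\qquad k=\Big\lfloor\frac{\ln n}{4q\ln(1+q/\epsilon)}\Big\rfloor,$$
$$\tau_1=\Big\lfloor\frac{n-n_0}{qk}\Big\rfloor,\qquad\tau_0=\lceil\sqrt n\rceil.$$

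Let $\beta$ and $\beta^+$ be the fractions of $[q]^{n_0}$ occupied by Hamming balls of radii $\rho$ and $\rho+qk$. The number $\beta$ is exponentially small. Increasing a radius of at least $\rho$ by one multiplies the volume by at most $1+q/\epsilon$, so $\beta^+\le n^{1/4}\beta$.

For $\tau_0<\tau\le\tau_1$, let $K_\tau=\lceil8/(\tau\beta)\rceil$. For large $n$,

$$8/\tau\le K_\tau\beta\le9/\tau,\qquad K_\tau\beta^+\le1/2.\tag{5}$$

The scheme has stages $a=r,\dots,q-1$. Stage $r$ uses the letters $\mathcal A_r=[r]$, and stage $a>r$ uses $\mathcal A_a=\{a\}$.

The *view* $\mathbf v_a(\mathbf z)\in[q]^{n_0}$ consists of the first $n_0$ cells of $\mathbf z$, with blanks and letters greater than $a$ replaced by $q$. One transmission changes at most one cell of the view. Sending letters greater than $a$ does not change it.

**Codebooks.** Each message gets an independent random codebook with two parts.

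* For each $\omega\in([q]^n)^j$, stage $a$, and $\tau_0<\tau\le\tau_1$, there is a list of $K_\tau$ entries $(\mathbf c,\theta)$. Each entry is uniform on $[q]^{n_0}\times\{0,\dots,k-1\}^{\mathcal A_a}$.
* For each value of the first $j+1$ output blocks, there is a *tag*, uniform among the $N^m$ tuples of $m$ compositions.

All these choices are independent.

**Encoding.** In each of the first $j$ blocks, send a fixed word of $\mathcal T^*$. Call the resulting output $\omega$.

Begin block $j+1$ with a fixed word of length $n_0$ that uses the $r+1$ letters $1,\dots,r,q$ as equally as possible. From then on, prefix feedback reveals the current views.

Run the stages in increasing order. Stage $a$ passes through epochs $\tau=\tau_1,\tau_1-1,\dots$, and stops at once if it reaches $\tau_0$. An epoch $\tau>\tau_0$ uses the list indexed by $(\omega,a,\tau)$ as follows.

1. Check whether exactly one entry $(\mathbf c,\theta)$ has $\mathbf c$ within distance $\rho+qk$ of the current view $\mathbf v_a$.
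2. If so, send $\theta_b$ copies of each $b\in\mathcal A_a$ in a fixed order. If the view is now within distance $\rho$ of $\mathbf c$, stop the stage.
3. If the stage has not stopped, send further symbols until this epoch has used exactly $k$ copies of each letter in $\mathcal A_a$. Go to the next epoch.

Together the stages use at most $(q-1)k\tau_1<n-n_0$ symbols. Fill the rest of the block with the letter $q$. In the last $m$ blocks, send words with the compositions given by the tag.

**Decoding.** After subtracting the initial word, the count of $b\in\mathcal A_a$ in block $j+1$ is $(\tau_1-\tau)k+\theta_b$. Here $\tau$ is the stopping epoch of stage $a$, and $\theta=0$ if $\tau=\tau_0$. The decoder recovers $(\tau,\theta)$ for each stage from these counts. It rejects if they do not have this form.

For $r\le a\le q-1$, test $a$ passes if $\tau=\tau_0$, or if the decoder's list $(\omega,a,\tau)$ has an entry $(\mathbf c,\theta)$ with the recovered $\theta$ and
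$$d_H\big(\mathbf c,\mathbf v_a(\mathbf y^{(j+1)})\big)\le\rho.$$
Test $q$ checks the tag. The decoder accepts if all the tests pass. The view $\mathbf v_a$ does not change after stage $a$, so the Type-I error is zero.

**Step 1: The mean Type-II error.** For an output $\mathbf y$ of the above form, let $\chi_a(\mathbf y)$ indicate that it passes test $a$ of an independent codebook. By (5), $\mathbb E\chi_a(\mathbf y)\le\alpha_a(\mathbf y)\le1$, where $\alpha_q=N^{-m}$ and, for $a<q$,
$$\alpha_a(\mathbf y)=\begin{cases}9/(\tau k^{|\mathcal A_a|}),&\tau>\tau_0,\\1,&\tau=\tau_0.\end{cases}$$

Now consider the encoder. Condition on the channel permutations and on all the lists used before a given epoch. For each $\theta$, sending $\theta$ would produce a fixed view $\mathbf v^\theta$, within distance $qk$ of the current one.

An entry $(\mathbf c,\theta)$ of the fresh list satisfies $d_H(\mathbf c,\mathbf v^\theta)\le\rho$ with probability $\beta$. Such an entry is automatically within distance $\rho+qk$ of the current view. The stage therefore stops in this epoch with conditional probability
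$$K_\tau\beta(1-\beta^+)^{K_\tau-1}\in[4/\tau,\,9/\tau].$$
It reaches epoch $\tau$ with probability at most $\prod_{s=\tau+1}^{\tau_1}(1-1/s)^4=(\tau/\tau_1)^4$.

Given the earlier stages, the mean of $\alpha_a(\mathbf Y)$ is thus at most
$$\sum_{\tau=\tau_0+1}^{\tau_1}\Big(\frac\tau{\tau_1}\Big)^4\frac{81}{\tau^2k^{|\mathcal A_a|}}+\Big(\frac{\tau_0}{\tau_1}\Big)^4=O\Big(\frac1{n(\ln n)^{|\mathcal A_a|-1}}\Big).$$
Multiplying over the stages and including $\alpha_q$, we obtain a constant $C_1$ such that

$$\mathbb E\sum_{\mathbf y}P_i(\mathbf y)\prod_{a=r}^q\alpha_a(\mathbf y)\le C_1\Lambda_n.\tag{6}$$

**Step 2: Each entry has little effect.** Fix the codebook of $i$. Each $\omega$ has probability at most $(N/q^n)^j$. Multinomial coefficients do not decrease when a count increases. By Lemma 2 and the choice of the initial word, each value of block $j+1$ therefore has conditional probability at most $(n+1)^q(r+1)^{-n_0}$.

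Suppose the view $\mathbf v_a$ of a possible block lies within distance $\rho$ of $\mathbf c$. The letters $a+1,\dots,q-1$ occur at most $n-n_0$ times in total. So the block lies within distance $\rho+2(n-n_0)\le4\epsilon n$ of a fixed extension of $\mathbf c$ to length $n$.

Consequently, the outputs accepted by any one list entry have total $P_i$-probability at most
$$\zeta:=(N/q^n)^j(n+1)^q(r+1)^{-n_0}\big(2^{h_2(4\epsilon)}q^{4\epsilon}\big)^n.$$
The same bound holds for the outputs sharing a value of the first $j+1$ blocks. Since $B<q^j(r+1)$, we can choose $\epsilon$ so that $\zeta\le B_2^{-n}$ for some $B_2>B$ and all large $n$.

**Step 3: Concentration.** Use the tests of a message $i'\ne i$. For $r-1\le a\le q$, define
$$X_a=\sum_{\mathbf y}P_i(\mathbf y)\prod_{b=r}^a\chi_b(\mathbf y)\prod_{b=a+1}^q\alpha_b(\mathbf y).$$
Then $X_q=P_i(\mathcal D_{i'})$, while $X_{r-1}$ depends only on the codebook of $i$.

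Condition on the tests before $a$. If $a<q$, a union bound shows that $X_a$ is at most a constant, coming from $\tau=\tau_0$, plus one term for each list entry. If $a=q$, it is a sum with one term for each value of the first $j+1$ blocks. In both cases the random terms are independent and lie in $[0,\zeta]$, and the total mean is at most $X_{a-1}$.

By (4), $X_a\le2X_{a-1}+\Lambda_n$ except with probability $\exp(-\Lambda_nB_2^n)$. Hence

$$P_i(\mathcal D_{i'})\le2^q(X_{r-1}+\Lambda_n)\tag{7}$$

except with probability $q\exp(-\Lambda_nB_2^n)=o(M_n^{-2})$.

**Final argument.** Draw $2M_n$ codebooks. With probability $1-o(1)$, (7) holds for all pairs. By (6) and Markov's inequality, with probability at least $1/2$ the average of $X_{r-1}$ over the codebooks is at most $2C_1\Lambda_n$. Fix an outcome with both properties. At least $M_n$ codebooks have $X_{r-1}\le4C_1\Lambda_n$, and these give the required code. $\blacksquare$

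### B. Proof of Theorem 1(ii) (converse)

Choose $q^jr<B_1<B$. Take $J$ from Lemma 1, and take $k$ from Proposition 1 with $A=q(l+1)+1$.

**Step 1: A small family of suffixes.** Let $\Theta$ consist of the compositions $\theta$ with $|\theta|\le n$ that satisfy one of the following:

* the $(q-r+1)$-th largest entry equals $k$;
* that entry is less than $k$, and $|\theta|=n$.

Lengthening a suffix by one symbol raises this order statistic by at most one. So every input word has a suffix whose composition is in $\Theta$.

In the first case, one entry is $k$, another $r-1$ are at most $k$, and $q-r$ are at most $n$. In the second, $r$ entries are less than $k$, and the remaining $q-r\ge1$ entries have a prescribed sum. Thus, for large $n$,

$$|\Theta|\le2\,q!\,(n+1)^{q-r}(k+1)^{r-1}.\tag{8}$$

**Step 2: Replacing the suffix by a uniform filling.** Apply a union bound over the suffix composition in block $j+1$. Then apply Lemma 2 to the rest of that block and to each later block. For every message and every $f\ge0$, this gives

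$$\mathbb Ef(\mathbf Y)\le\sum_{\theta\in\Theta}\sum_{\mathcal T}\mathbb E\,U_{\mathcal T,\theta}f(S_{n-|\theta|}).\tag{9}$$

The inner sum is over classes whose $(j+1)$-th composition is at least $\theta$. For given $\theta$, each state at time $n-|\theta|$ lies in $\mathcal S_{\mathcal T,\theta}$ for exactly $N^m$ classes.

**Step 3: Averaging over the message.** For $u>0$, put $w=(1-\bar D/u)_+$. Then
$$wD_J=w\bar D+g,$$
where $w\bar D\le u/4$ and $g=w(D_J-\bar D)$ is $B_1^n$-diffuse. By (9), (3) and Proposition 1,
$$\mathbb E(wD_J)(\mathbf Y)\le\frac u4N^m|\Theta|+|\Theta|N^ln^{-A}=\frac u4N^m|\Theta|+o(1).$$

**Final argument.** We have $wD_J\ge D_J-\bar D/u$. Together with (1), this gives

$$1-\lambda_1-\frac{\lambda_2+2^{-n}}u\le\frac u4N^m|\Theta|+o(1).\tag{10}$$

Taking $u=2(1-\lambda_1)/(N^m|\Theta|)$ yields
$$\lambda_2\ge\frac{(1-\lambda_1)^2-o(1)}{N^m|\Theta|}.$$
The claim follows from (8). $\blacksquare$

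## VII. Proof of Theorem 2

We use the letters $0,1$ and identify a word with its set of ones. *Level $t$* is the set of words of weight $t$. For fixed $1<B'<2$, the set $\mathcal W(B')=\{t:\binom nt\ge B'^{\,n}\}$ is an interval, and Stirling's formula gives

$$|\mathcal W(B')|=\big(1-2h_2^{-1}(\log B')+o(1)\big)n.\tag{11}$$

### A. Achievability

Fix $B<B_2<2$, and put $W=|\mathcal W(B_2)|$. Take $0\le\lambda'<\lambda_1$, or $\lambda'=0$ if $\lambda_1=0$. Let $W'=\lceil W/(1-\sqrt{\lambda'})\rceil$.

Label the levels in $\mathcal W(B_2)$, in increasing order of weight, by $\tau=W',W'-1,\dots,W'-W+1$. Put $\alpha(\mathbf y)=2/(\tau+1)$ on the level labelled $\tau$, and $\alpha=0$ elsewhere. Include each $\mathbf y$ in each $\mathcal D_i$ independently with probability $\alpha(\mathbf y)$.

The encoder of $i$ sends ones until their positions form a member of $\mathcal D_i$, and then sends zeros. If this never happens, it sends only ones.

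Averaged over $\mathcal D_i$, it reaches label $\tau$ with probability
$$\prod_{s=\tau+1}^{W'}\frac{s-1}{s+1}=\frac{\tau(\tau+1)}{W'(W'+1)}.$$
It follows that
$$\mathbb EP_i(\mathcal D_i^c)=\frac{(W'-W)(W'-W+1)}{W'(W'+1)}\to\lambda',$$
$$\mathbb E\sum_{\mathbf y}P_i(\mathbf y)\alpha(\mathbf y)=\sum_\tau\frac{4\tau}{(\tau+1)W'(W'+1)}\le\frac{4(1-\sqrt{\lambda'})^2}W.$$
If $\lambda'=0$, the last label is $1$ and the Type-I error is always zero.

Changing the membership of one word on level $t$ affects the output only if that word equals $\{\sigma(1),\dots,\sigma(t)\}$. It therefore changes each of $P_i(\mathcal D_i^c)$ and $\sum_{\mathbf y}P_i(\mathbf y)\alpha(\mathbf y)$ by at most $\binom nt^{-1}$. By the Efron–Stein inequality [16], their variances are at most the sum of the squares of these bounds, which is at most $WB_2^{-n}$. So both are within $n^{-2}$ of their means with probability $1-o(1)$. Call such a message good.

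Given $\mathcal D_i$, the error $P_i(\mathcal D_{i'})$ is a sum of independent terms in $[0,B_2^{-n}]$, with mean $\sum_{\mathbf y}P_i(\mathbf y)\alpha(\mathbf y)$. Apply (4) with $\delta=1/n$ and $\Delta=n^{-2}$. The exceptional probability is $o(M_n^{-2})$.

Draw $2M_n$ decoding sets. With probability $1-o(1)$, no pair is exceptional and at least $M_n$ messages are good. For large $n$ these give a code with Type-I error at most $\lambda_1$ and
$$\lambda_2\le\frac{4(1-\sqrt{\lambda'})^2+o(1)}W.$$
Let $\lambda'\to\lambda_1$ and $B_2\to B$, and use (11). $\blacksquare$

### B. Converse

Choose $1<B_0<B_1<B$, and put $\mathcal W=\mathcal W(B_0)$ and $W=|\mathcal W|$. Take $J$ from Lemma 1. Take $k$ from Proposition 1 with $j=0$, $r=1$ and $A=2$.

**Step 1: The output lies on a uniform chain.** Fix the message and the encoder's private randomness. Give rank $s$ to the cell that receives the $s$-th one, and rank $n+1-s$ to the cell that receives the $s$-th zero.

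The ranking determines $\sigma$ step by step: the past determines the next letter, and the ranking then gives its cell. The map from permutations to rankings is therefore a bijection, and the ranking is uniform.

Let $C_t$ be the set of cells of rank at most $t$. Then $C_0\subset\dots\subset C_n$ is a uniform maximal chain, independent of $J$. The output $\mathbf Y$ is one of its members.

**Step 2: A Poisson bound.** For $u>0$, put
$$\mu(u)=\sum_{t\in\mathcal W}\mathbb E\big[\bar D(C_t)\,\mathbb 1\{\bar D(C_t)\le u\}\big].$$

**Lemma 4.** For each fixed $b$, uniformly in $0<u\le b/n$,
$$\mathbb P\big(D_J(\mathbf Y)=1,\ \bar D(\mathbf Y)\le u\big)\le1-e^{-\mu(u)}+o(1).$$

*Proof.* Put
$$I_t=D_J(C_t)\,\mathbb 1\{\bar D(C_t)\le u\},\qquad p_t=\bar D(C_t)\,\mathbb 1\{\bar D(C_t)\le u\}.$$
Then $p_t\le u$ and $\mathbb EI_t=\mathbb Ep_t$. By Step 1, it suffices to bound the probability that some $I_t$ equals $1$.

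For $t\notin\mathcal W$, apply (2) to the identity map on level $t$. Since $D_J$ is $\{0,1\}$-valued,
$$\mathbb E\big[\bar D(C_t)(1-\bar D(C_t))\big]\le(B_0/B_1)^n.$$
As $u\le1/2$ for large $n$, we get $\mathbb EI_t\le2(B_0/B_1)^n$. These levels contribute $o(1)$ in total, so we now reset $I_t=p_t=0$ on them.

Put $G_t=\prod_{s\le t}(1-I_s)$ and $H_t=\prod_{s>t}(1-p_s)$. Telescoping gives

$$\prod_t(1-p_t)-\prod_t(1-I_t)=\sum_{t\in\mathcal W}G_{t-1}(I_t-p_t)H_t.\tag{12}$$

For large $n$, every $t\in\mathcal W$ satisfies $k\le t\le n-k$. Also
$$0\le G_{t-k}-G_{t-1}\le\sum_{t-k<s<t}I_s,\qquad p_t-I_t\le u.$$
Hence the mean of the $t$-th term of (12) is at most
$$\mathbb E\big[G_{t-k}(I_t-p_t)H_t\big]+ku^2.$$

The chain is Markov and independent of $J$. We may therefore replace $H_t$ in this expectation by $\psi_t(C_t):=\mathbb E[H_t\mid C_t]$, a fixed function with values in $[0,1]$. Extend $\psi_t$ by zero outside level $t$. Then $(I_t-p_t)\psi_t(C_t)=g(C_t)$, where
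$$g=\psi_t\,\mathbb 1\{\bar D\le u\}\,(D_J-\bar D)$$
is $B_1^n$-diffuse.

Given $J,C_0,\dots,C_{t-k}$, the factor $G_{t-k}\in[0,1]$ is known. The word $C_t$ is then a uniform $\theta$-filling of the buffer with ones on $C_{t-k}$ and blanks elsewhere, where $\theta$ has $k$ ones and $n-t$ zeros. This buffer is uniform and independent of $J$. By Proposition 1, the expectation is at most $n^{-2}$.

The mean of (12) is thus at most $(n+1)(n^{-2}+ku^2)=o(1)$. Finally, $1-p\ge e^{-p-p^2}$ for $0\le p\le1/2$, so Jensen's inequality gives
$$\mathbb E\prod_t(1-p_t)\ge e^{-\mu(u)-(n+1)u^2}=e^{-\mu(u)}-o(1).$$
So all the $I_t$ vanish with probability at least $e^{-\mu(u)}-o(1)$. $\blacksquare$

**Final argument.** By Lemma 4 and (1), uniformly for $u=O(1/n)$,

$$\mathbb P(\bar D(\mathbf Y)>u)\ge\big(e^{-\mu(u)}-\lambda_1\big)_+-o(1).\tag{13}$$

By Fubini's theorem,

$$\int_0^\infty\frac{\mu(u)}{u^2}\,du=\sum_{t\in\mathcal W}\mathbb P(\bar D(C_t)>0)\le W.\tag{14}$$

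Define $F(x)=\min_{s\ge0}\{(e^{-s}-\lambda_1)_++s/x^2\}$. Direct minimization gives
$$F(x)=\begin{cases}1-\lambda_1,&0<x\le1,\\(1+2\ln x)/x^2-\lambda_1,&1<x\le\lambda_1^{-1/2},\\\ln(1/\lambda_1)/x^2,&x>\lambda_1^{-1/2},\end{cases}$$
where the last case is absent if $\lambda_1=0$. Integrating, $\int_0^\infty F=4(1-\sqrt{\lambda_1})$.

Put $\gamma=2(1-\sqrt{\lambda_1})/W$ and fix $b>0$. From (1), (13) and (14),
$$\begin{aligned}\lambda_2+\gamma^2W&\ge\int_0^{b\gamma}\Big[\big(e^{-\mu(u)}-\lambda_1\big)_++\frac{\gamma^2\mu(u)}{u^2}\Big]du-o(1/n)\\&\ge\gamma\int_0^bF(x)\,dx-o(1/n).\end{aligned}$$
Multiply by $W$, let $n\to\infty$, and then let $b\to\infty$. We obtain
$$\liminf_nW\lambda_2\ge8(1-\sqrt{\lambda_1})^2-4(1-\sqrt{\lambda_1})^2=4(1-\sqrt{\lambda_1})^2.$$
Letting $B_0\to B$ and using (11) completes the proof. $\blacksquare$

## VIII. Proof of Theorem 3

We first prove the converses. For part (ii), take $j=l-1$. In both parts put $m=l-1-j$, choose $q^j<B_1<B$, and take $J$ from Lemma 1. We use Proposition 1 with $r=1$, $\theta=T$ and $A=ql+1$.

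With block-wise feedback, the input of block $j+1$ is chosen independently of that block's permutation. Let $\hat T$ be its composition. Given $J$, $S_0$ and $\hat T$, the output block is uniform on the type class of $\hat T$. Applying Lemma 2 only to the last $m$ blocks, we get, for $f\ge0$,

$$\mathbb Ef(\mathbf Y)\le\sum_{\mathcal T}\mathbb E\big[\mathbb 1\{\hat T=T\}\,U_{\mathcal T,T}f(S_0)\big].\tag{15}$$

Here $T$ denotes the $(j+1)$-th composition of $\mathcal T$. At most $N^m$ classes contribute for each value of $(S_0,\hat T)$.

Step 3 of Sec. VI-B, with (15) in place of (9), now gives (10) with $|\Theta|$ replaced by $1$. Hence $N^m\lambda_2\ge(1-\lambda_1)^2-o(1)$, which is the converse in (i).

If $m=0$, then (15) is an equality and holds for functions of either sign. Apply it to $D_J-\bar D$. By (1), (3) and Proposition 1,
$$1-\lambda_{1,n}-\lambda_{2,n}-2^{-n}\le\mathbb E(D_J-\bar D)(\mathbf Y)\le N^ln^{-A}=o(1).$$
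This proves (ii).

For the achievability in (i), we add to the scheme of [1] a dummy tag that every decoder rejects. Send a word of $\mathcal T^*$ in each of the first $j+1$ blocks. The output $\omega$ is uniform on a set $\Omega$ of size at least $(q^n/N)^{j+1}$. The compositions of the remaining $m\ge1$ blocks carry one of $N^m$ tags.

Take $0\le\lambda'<\lambda_1$, or $\lambda'=0$ if $\lambda_1=0$. Independently for each $(i,\omega)$, let $\Phi_i(\omega)$ be the dummy with probability $\lambda'$, and otherwise uniform on the other tags. The encoder sends $\Phi_i(\omega)$. Decoder $i$ accepts if the received tag equals $\Phi_i(\omega)$ and is not the dummy.

Each error probability is an average of $|\Omega|$ independent indicators. Their mean is $\lambda'$ for Type-I errors and $(1-\lambda')^2/(N^m-1)$ for Type-II errors. By Hoeffding's inequality [16], the probability that any of the $M_n^2$ averages exceeds its mean by $N^{-m-1}$ is at most
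$$M_n^2\exp\big(-2|\Omega|N^{-2m-2}\big).$$
This tends to zero because $B<q^{j+1}$. If $\lambda'=0$, there are no Type-I errors. Letting $\lambda'\to\lambda_1$ completes the proof. $\blacksquare$

## IX. Conclusion

Symbol-wise feedback over a permutation channel is well defined once unfilled cells are reported as blanks. It raises the identification capacity with $l$ blocks from $1-1/l$ to $1$. For a fixed alphabet and a fixed number of blocks, we found the order of the least Type-II error at all but finitely many rates in $(0,1)$. We found its exact constant for one binary block with full feedback.

The behaviour at the steps $B=q^jr$ remains open. So do the exact constants for symbol-wise feedback outside the case of Theorem 2.

## References

[1] A. Sarkar and B. K. Dey, "Identification over permutation channels," arXiv:2405.09309, 2024.

[2] J. JáJá, "Identification is easier than decoding," in *Proc. FOCS*, 1985.

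[3] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[4] R. Ahlswede and G. Dueck, "Identification in the presence of feedback—a discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[5] M. A. Mross, C. Deppe, and E. A. Jorswieck, "The second-order coding rate of identification with noiseless feedback," arXiv:2611.41107, 2026.

[6] A. Makur, "Coding theorems for noisy permutation channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] J. Tang and Y. Polyanskiy, "Capacity of noisy permutation channels," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[8] A. Sarkar and B. K. Dey, "Identification over noisy permutation channels," arXiv:2412.11091, 2024.

[9] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," arXiv:1811.11530, 2018.

[10] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

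[11] N. Hopper, J. Langford, and L. von Ahn, "Provably secure steganography," in *Proc. CRYPTO*, 2002.

[12] P. Diaconis and R. Graham, "The analysis of sequential experiments with feedback to subjects," *Ann. Statist.*, vol. 9, 1981.

[13] D. Lubell, "A short proof of Sperner's lemma," *J. Combin. Theory*, vol. 1, 1966.

[14] L. H. Y. Chen, "Poisson approximation for dependent trials," *Ann. Probab.*, vol. 3, 1975.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
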